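# Entropy-Based Scheduling for Federated Learning with Energy-Harvesting Devices: From the Participation Law to the Optimal Balance Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated learning (FL) with energy-harvesting (EH) devices can counter label skew by scheduling, in every round, the subset of charged users whose pooled labels have the largest entropy. This rule is a global combinatorial search, and each decision affects later ones through the batteries. We ask how often it selects each user. For a large random population with unit batteries, we prove that all but a vanishing fraction of the users participate at the limiting rate $1/(1/p_m+e^{-\langle\lambda^*,L_m-u\rangle})$. Here $p_m$ is the user's energy arrival probability, $L_m$ is its label distribution, $u$ is uniform, and $\lambda^*$ solves an explicit convex program. This identifies the objective being trained and gives a threshold for when scheduling reduces the gradient approximation error. For continuous label models, including every Dirichlet model, the entropy deficit is exponentially small in the number of users, and we find its exponent. We also find the best exponent of any causal scheduler. It is always strictly larger, and in the symmetric case it equals the genie-aided capacity of the binary EH channel.

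**Index Terms**—Federated learning, energy harvesting, entropy-based scheduling, random subset sum, mean-field limit.

## I. INTRODUCTION

Federated learning (FL) trains a shared model by averaging updates computed on private datasets [2]. When blind transmitters aggregate over the air, all scheduled users receive the same nominal weight [3]. The influence of a user is then set by how often it is scheduled. For energy-harvesting (EH) devices, this frequency also depends on the energy supply, which can bias training [4].

Several schedulers address label skew by balancing the pooled labels. Greedy rules appear in [5] and [7], the latter with an entropy criterion. Fed-CBS [6] shows that finding the best balanced subset is NP-hard, and gives a sampler with smaller expected imbalance than uniform sampling. Bagci, Tegin, Kazemi, and Duman [1] apply the entropy criterion to EH devices with unit batteries. Their server searches all subsets of the charged users, and unselected users keep their energy. None of these works determines the participation rates or the imbalance that such a search produces.

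A single search is a random subset-sum problem. Exponentially small optima are known in one dimension [8], [9] and in several dimensions [10], [11]. Logistic product measures are a standard tool for counting solutions of linear equations in binary variables [12], [13]. These results concern one freshly drawn instance. In [1], the labels are drawn once and reused indefinitely, and each instance contains the users rejected by earlier searches. It is therefore correlated with the labels at exponentially fine scales.

Our contributions are as follows:

- We determine the stationary participation rates of individual users under the scheduler of [1], for both discrete and continuous label models.
- We identify the objective that it trains, and determine when it reduces the gradient approximation error.
- We find its exact balance exponent and the optimal exponent among all causal schedulers.

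The proofs use a subset-sum bound that holds simultaneously for all sufficiently populated active sets, a counting bound over whole trajectories, and a Lyapunov function for the batteries. The first builds on Lueker's idea of tracking the volume of the approximable targets [9].

Section II gives the model. Sections III and IV state the results, Section V evaluates them, and Section VI concludes. The appendices prove the theorems.

*Notations:* Logarithms are natural, $h$ is the binary entropy, $\sigma(y)=1/(1+e^{-y})$, and $x^+=\max(x,0)$. The symbol $\circ$ is the entrywise product. Subsets of $[M]=\{1,\dots,M\}$ are identified with their indicator vectors.

## II. SYSTEM MODEL AND PRELIMINARIES

### A. EH DEVICES AND SCHEDULING

There are $M$ users with equally large datasets and $N_c=d+1\ge2$ classes. User $m$ has label distribution $L_m$. With $u$ the uniform distribution, put $\xi_m=L_m-u$ and $\xi(S)=\sum_{m\in S}\xi_m$. The $\xi_m$ lie in the unit ball of a $d$-dimensional Euclidean space, to which all volumes and densities refer.

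The *entropy deficit* of a nonempty set is $D(S)=\log N_c-H(u+\xi(S)/|S|)$, where $H$ is the Shannon entropy. Pinsker's inequality and the $\chi^2$ bound give

$$\frac{\|\xi(S)\|^2}{2M^2}\le D(S)\le N_c\|\xi(S)\|^2.\tag{1}$$

In round $t$, each user $m$ independently joins the arrival set $E_t$ with probability $p_m$. The active set $A_t$, the scheduled set $S_t$, and the set $R_t$ of users left charged satisfy

$$A_t=R_{t-1}\cup E_t,\qquad S_t\subseteq A_t,\qquad R_t=A_t\setminus S_t.\tag{2}$$

A *causal scheduler* may use all labels and arrival probabilities, the arrivals so far, and private randomness. The *entropy scheduler* of [1] minimizes $D$ over the nonempty subsets of $A_t$. We let it break ties uniformly and idle if $A_t=\emptyset$.

### B. USER POPULATION

The pairs $(\xi_m,p_m)$ are drawn once, as i.i.d. copies of $(\xi,p)$. The variable $p$ takes finitely many values in $(0,1)$, with minimum $p_-$ and maximum $p_+$, and may depend on $\xi$. We assume that balance is feasible with some margin:

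$$\kappa_0\triangleq\min_{\|v\|=1}\mathbb E\langle v,\xi\rangle^+>0.\tag{3}$$

We consider two label models.

- **(C)** $\xi$ has a density that is integrable to some power greater than one. Every Dirichlet law qualifies.
- **(D)** $\xi$ takes finitely many rational values. This covers one class per user and, more generally, datasets of a fixed finite size.

Fix the population and use the entropy scheduler. The Markov chain $(A_t)$ can reach $[M]$ in one step from every state, so it has a unique stationary law. Let $f_m$ be the stationary probability that $m\in S_t$. This is also the almost sure long-run participation rate of user $m$ from any initial state.

All limits below are for $M\to\infty$, with the law of $(\xi,p)$ fixed.

## III. PARTICIPATION UNDER ENTROPY-BASED SCHEDULING

By (3), the function $\lambda\mapsto\mathbb E[p\log(p+e^{\langle\lambda,\xi\rangle})]$ is strictly convex and coercive. Let $\lambda^*$ be its minimizer, put $z=\langle\lambda^*,\xi\rangle$, and define

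$$\pi_m=\frac1{1/p_m+e^{-\langle\lambda^*,\xi_m\rangle}},\qquad
\psi_{\rm ent}=\mathbb E\left[\frac{p(1+e^z)}{p+e^z}\log(1+e^z)\right].\tag{4}$$

**Theorem 1.** *Under (C) or (D), the stationary entropy scheduler satisfies*

$$\frac1M\sum_{m=1}^M|f_m-\pi_m|\to0,\qquad\frac{|S_t|}M\to\bar\pi\triangleq\mathbb E\pi_1$$

*in probability. Under (D), $D(S_t)=0$ with probability tending to one. Under (C),*

$$\frac1M\log\frac1{D(S_t)}\to\frac{2\psi_{\rm ent}}d\quad\text{in probability.}$$

*Proof:* See Appendix C. ∎

The rates (4) are those that would result if every charged user transmitted independently with probability $\sigma(\langle\lambda^*,\xi_m\rangle)$. The theorem concerns individual users: no fixed fraction of them is favored because their labels happen to fit together unusually well.

**Remark 1 (Symmetric Labels).** If $\mathbb E[\xi\mid p]=0$, then $\lambda^*=0$ and

$$\pi_m=\frac{p_m}{1+p_m},\qquad\psi_{\rm ent}=\mathbb E\left[\frac{2p}{1+p}\right]\log2.$$

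The search selects half of the active users, and user $m$ loses a fraction $p_m/(1+p_m)$ of its energy to overflow. Without scheduling, its rate would be $p_m$. Entropy scheduling thus changes the ratio of two users' limiting rates by less than a factor of two.

**Remark 2 (Role of Random Arrivals).** The assumption $p<1$ is needed. If $p\equiv1$ and there are no ties, the same subset is selected forever, so $f_m\in\{0,1\}$. The method of [7] uses an exclusion buffer to prevent such repetition. By Theorem 1, any fixed probability of a missed energy arrival prevents it in a large population.

**Corollary 1 (Objective Being Trained).** *For a fixed population and model, the stationary mean of the aggregated gradient is $\sum_mw_m\nabla F_m$, where $F_m$ is the local loss and $w_m=\mathbb E[\mathbf 1\{m\in S_t\}/|S_t|]$, with $0/0=0$. In probability,*

$$\sum_m\left|w_m-\frac{\pi_m}{M\bar\pi}\right|\to0.$$

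*Suppose the $F_m$ are $\mu$-strongly convex, with gradients bounded by $G$ at the minimizer $\theta_\pi$ of $\sum_m\pi_mF_m$. Then the mean aggregated gradient vanishes at a point within $o(1)\,G/\mu$ of $\theta_\pi$.*

*Proof:* Given the population, $\sum_m|w_m-f_m/(M\bar\pi)|\le\mathbb E\big|1-|S_t|/(M\bar\pi)\big|$. Theorem 1 gives the first claim. The function $\sum_mw_mF_m$ is then $(1-o(1))\mu$-strongly convex, and its gradient at $\theta_\pi$ has norm $o(1)G$. ∎

The motivation for scheduling in [1] is the gradient approximation error $\epsilon_g=\|M^{-1}\sum_mg_m-|S_t|^{-1}\sum_{m\in S_t}g_m\|$, where the $g_m$ are local gradients. We set it to zero in idle rounds.

**Corollary 2 (When Scheduling Helps).** *Let $p$ be constant and $\mathbb E\xi=0$. At a fixed model, let $g_m=\mathbf GL_m+\zeta_m$, where $\mathbf G$ is a fixed matrix, the pairs $(L_m,\zeta_m)$ are i.i.d. and bounded, and $\mathbb E[\zeta_m\mid L_m]=0$. Put $v_L=\mathbb E\|\mathbf G\xi\|^2$ and $v_0=\mathbb E\|\zeta_1\|^2$, with $v_L+v_0>0$. Then*

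$$M\,\mathbb E\epsilon_g^2\to\begin{cases}v_L+v_0/p&\text{with entropy scheduling,}\\(v_L+v_0)(1-p)/p&\text{when all active users transmit.}\end{cases}$$

*Scheduling gives the smaller limit exactly when the share $v_L/(v_L+v_0)$ of the variance explained by labels exceeds $p/(1-p)$.*

*Proof:* Given the labels and the schedule, the mean of $\epsilon_g^2$ is

$$\left\|\mathbf G\left(\frac{\xi([M])}M-\frac{\xi(S_t)}{|S_t|}\right)\right\|^2+\sum_m\left(\frac{\mathbf 1\{m\in S_t\}}{|S_t|}-\frac1M\right)^2\mathbb E[\|\zeta_m\|^2\mid L_m].$$

Appendix C shows that $|S_t|=\Omega(M)$ and $\|\xi(S_t)\|\le1$, except with exponentially small probability. After multiplication by $M$, the first term therefore has limiting mean $v_L$. By Theorem 1, the second has limiting mean $v_0(1/\bar\pi-1)=v_0/p$. Without scheduling, $S_t=E_t$ is independent of the gradients, and the conditional mean is $(v_L+v_0)(1/|E_t|-1/M)$. ∎

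## IV. THE OPTIMAL BALANCE EXPONENT

The entropy scheduler is optimal in the current round, but it ignores the value of stored energy. Define the *balance exponent* of a causal scheduler as

$$\mathcal E=\limsup_{T\to\infty}\frac1{TM}\sum_{t=1}^T\mathbb E\left(\log\frac1{D(S_t)}\right)^+,$$

where idle rounds contribute zero and the expectation includes the population. For real $x$, let $c(x,p)>0$ be the unique root of

$$e^{-c}+e^{x-c/p}=1,\tag{5}$$

and put $\psi_{\rm opt}=\min_\lambda\mathbb E\,c(\langle\lambda,\xi\rangle,p)$.

**Theorem 2.** *Under (C), the supremum of $\mathcal E$ over all causal schedulers converges to $2\psi_{\rm opt}/d$. Moreover, $\psi_{\rm opt}>\psi_{\rm ent}$.*

*Proof:* See Appendix D. ∎

**Remark 3 (Connection to EH Channel Capacity).** For constant $p$ and $\mathbb E\xi=0$, the minimum is attained at $\lambda=0$, and

$$e^{-\psi_{\rm opt}}+e^{-\psi_{\rm opt}/p}=1,\qquad
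\psi_{\rm opt}=\max_{0<q<1}\frac{p\,h(q)}{p+q(1-p)}.$$

The first equation defines Shannon's capacity for symbols of durations $1$ and $1/p$ [15]. The second, which follows from (16) with constant offsets, is the genie-aided bound for the binary EH channel [14, eq. (23)].

As $p\to0$, we have $\psi_{\rm opt}\sim p\log(1/p)$, whereas $\psi_{\rm ent}\sim2p\log2$. Maximizing entropy round by round thus loses an unbounded factor in the exponent of its own criterion. The better policy selects a small fraction of the active users and keeps a much larger pool to search.

## V. NUMERICAL RESULTS

The table evaluates the limits for constant $p$ and $\mathbb E\xi=0$. The entries come from the formulas, not from simulation.

| $p$ | Participation rate | $\psi_{\rm ent}$ | $\psi_{\rm opt}$ | $\psi_{\rm opt}/\psi_{\rm ent}$ |
|---|---|---|---|---|
| 0.01 | 0.0099 | 0.0137 | 0.0340 | 2.48 |
| 0.10 | 0.0909 | 0.1260 | 0.1802 | 1.43 |
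| 0.25 | 0.2000 | 0.2773 | 0.3223 | 1.16 |
| 0.50 | 0.3333 | 0.4621 | 0.4812 | 1.04 |

As an example of unequal supplies, let $p\in\{0.1,0.5\}$ be independent of symmetric Dirichlet labels. The two groups have per-user weights in the ratio $5$ without scheduling. Under entropy scheduling the ratio is still $11/3$, although the labels are balanced to exponential accuracy.

## VI. CONCLUSIONS

Entropy-based scheduling with unit batteries has explicit participation rates, which determine the objective being trained and the energy lost to overflow. Its balance exponent is strictly below the causal optimum. Our results are asymptotic for a fixed number of classes, and they give no error bounds at the network sizes simulated in [1]. Both exponents are attained by exhaustive search, and we make no claim about polynomial-time schedulers.

## APPENDIX A: COMMON LEMMAS

*1) Offsets:* To treat both theorems together, fix a function $b(\xi,p)$ that is bounded and Lipschitz in $\xi$ on the unit ball. Theorem 1 uses $b=0$. Let $\lambda_b$ minimize $\Phi(\lambda)=\mathbb E[p\log(p+e^{b+\langle\lambda,\xi\rangle})]$. With $y=b+\langle\lambda_b,\xi\rangle$, put

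$$\pi=\frac{pe^y}{p+e^y},\quad r=\frac p{p+e^y},\quad a=\pi+r,\quad\psi_b=\mathbb E[a\,h(\sigma(y))].\tag{6}$$

Direct calculation and the optimality of $\lambda_b$ give

$$\pi=a\sigma(y)=p(1-r),\qquad a=p+(1-p)r,\qquad\mathbb E[\pi\xi]=0.\tag{7}$$

Since $h(\sigma(y))=\log(1+e^y)-y\sigma(y)$, we have $\psi_0=\psi_{\rm ent}$. In vector expressions, $p$ and $\pi$ collect the values of all $M$ users.

*2) Cells:* Fix $0<\eta\le\kappa_0/2$. Up to a null set, partition the range of $(\xi,p)$ into $J$ cells of probabilities $P_j>0$. On each cell, $p$ is constant and the values of $\xi$ have diameter at most $\eta$. Under (D), the cells are the atoms. Let $I_j$ be the set of users in cell $j$, let $\tilde\xi_m$ be a fixed representative of the cell of user $m$, and put $b_m=b(\tilde\xi_m,p_m)$.

Except with probability $e^{-\Omega(M)}$, we have $\big||I_j|/M-P_j\big|\le\eta P_j$ for all $j$. We condition on such an assignment of users to cells. The exact labels remain independent of each other and of the arrivals. Constants $C$ depend only on the population law and $b$. Constants $C_\eta$, and asymptotic notation in $M$, may depend on all fixed parameters.

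For $X\subseteq[M]$, define the seminorm

$$\|x\|_X=\frac1M\sum_j\Big(\Big|\sum_{m\in I_j\cap X}x_m\Big|+\Big|\sum_{m\in I_j\setminus X}x_m\Big|\Big).$$

If $x$ has independent Bernoulli entries, Hoeffding's inequality and a union bound over signs give

$$\mathbb P(\|x-\mathbb Ex\|_X>\varepsilon)\le4^Je^{-2\varepsilon^2M}.\tag{8}$$

Given the population and the past, this bounds the arrival fluctuation $N_t=A_t-p-(1-p)\circ R_{t-1}$.

Call $\alpha\in[0,1]^M$ *rich* if $\sum_{m\in I_j}\alpha_m\ge p_-|I_j|/2$ for all $j$. Since $A_t\supseteq E_t$, each $A_t$ is rich except with probability $e^{-\Omega(M)}$, under any scheduler. By (3), a rich vector satisfies

$$\frac1M\sum_m\alpha_m\langle v,\tilde\xi_m\rangle^+\ge\kappa\triangleq p_-\kappa_0/8\qquad(\|v\|=1).\tag{9}$$

For rich $\alpha$, let $\lambda(\alpha)$ minimize $M^{-1}\sum_m\alpha_m\log(1+e^{b_m+\langle\lambda,\tilde\xi_m\rangle})$. Define

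$$q_m(\alpha)=\sigma(b_m+\langle\lambda(\alpha),\tilde\xi_m\rangle),\qquad\Psi(\alpha)=\frac1M\sum_m\alpha_mh(q_m(\alpha)).$$

The optimality condition is

$$\sum_m\alpha_mq_m(\alpha)\tilde\xi_m=0.\tag{10}$$

By (9), the objective is at least $\kappa\|\lambda\|-C$, and its Hessian is uniformly positive definite on bounded sets. Hence $\|\lambda(\alpha)\|\le C$, the $q_m$ are bounded away from $0$ and $1$, and $\Psi(\alpha)\ge\psi_->0$, uniformly in $\eta$. The gradient of the objective is $C$-Lipschitz in $\alpha$ for $\|\cdot\|_X$. The same therefore holds for $\lambda(\alpha)$, $\Psi(\alpha)$, and $\alpha\circ q(\alpha)$, with the last measured in $\|\cdot\|_X$.

**Lemma 1 (Battery Stability).** *Suppose that, for $t=1,\dots,\ell$, the set $A_t$ is rich, $\|N_t\|_X\le\varepsilon$, and $\|S_t-A_t\circ q(A_t)\|_X\le\varepsilon$. Then, for every $R_0$,*

$$\|S_\ell-\pi\|_X+|\Psi(A_\ell)-\psi_b|\le\Delta\triangleq C\eta+C^\ell\varepsilon+C(1-p_-)^{\ell/2}.$$

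*Proof:* Let $\hat\lambda$ minimize the version of $\Phi$ formed from the empirical law of $(\tilde\xi_m,p_m)$. Define $\hat\pi,\hat r,\hat a$ from it as in (6). Both versions of $\Phi$ are uniformly coercive and strongly convex on bounded sets, where their gradients differ by at most $C\eta$. Thus $\|\hat\lambda-\lambda_b\|\le C\eta$. Since $\sum_m\hat\pi_m\tilde\xi_m=0$, we have $\lambda(\hat a)=\hat\lambda$. Consequently,

$$\|\hat\pi-\pi\|_X+|\Psi(\hat a)-\psi_b|\le C\eta.$$

For $x\in[0,1]^M$, put $\alpha=p+(1-p)\circ x$, $s=\alpha\circ q(\alpha)$, and $\mathcal F(x)=x'=\alpha-s$. Consider

$$V(x)=\frac1M\sum_m\left(x_m\log\frac{x_m}{\hat r_m}-x_m+\hat r_m\right).$$

The vector $\bar x=p\circ\hat r+(1-p)\circ x$ satisfies $\bar x-x'=s-\hat\pi$. Also,

$$\log\frac{x'_m}{\hat r_m}=\log\frac{s_m}{\hat\pi_m}-\langle\lambda(\alpha)-\hat\lambda,\tilde\xi_m\rangle.$$

By (10), $\sum_m(s_m-\hat\pi_m)\tilde\xi_m=0$. Convexity of $V$ therefore gives

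$$V(\bar x)-V(x')\ge\frac1M\sum_m(s_m-\hat\pi_m)\log\frac{s_m}{\hat\pi_m}\ge0.$$

Coordinatewise convexity gives $V(\bar x)\le(1-p_-)V(x)$. Thus $V(\mathcal F(x))\le(1-p_-)V(x)$. On $[0,1]^M$ we have $\frac12\|x-\hat r\|_X^2\le V(x)\le C$, so

$$\|\mathcal F^n(x)-\hat r\|_X\le C(1-p_-)^{n/2}.$$

The hypotheses imply $\|R_t-\mathcal F(R_{t-1})\|_X\le C\varepsilon$, and $\mathcal F$ is $C$-Lipschitz. Iterating through round $\ell-1$, and applying the Lipschitz bounds once more in round $\ell$, proves the claim. ∎

*3) Exact Labels:* For the rest of this appendix, assume (C). For nonempty $S$, put $Y(S)=-(d/M)\log\|\xi(S)\|$. By (1),

$$\frac1M\log\frac1{D(S)}=\frac2dY(S)+O\left(\frac{\log M}M\right).\tag{11}$$

Choose an integer $n_0\ge2$ such that the density is integrable to the power $n_0/(n_0-1)$. By Young's inequality, a sum of $n_0$ labels has density at most $C_\eta$. By Hölder's inequality,

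$$\mathbb P(\xi_m\in W)\le C_\eta\operatorname{vol}(W)^{1/n_0}\tag{12}$$

for every Borel set $W$. In particular, $\mathbb P(Y(S)\ge x)\le C_\eta e^{-Mx/n_0}$. This last bound also holds without conditioning on the cells. Union bounds over $S$ give two facts:

- **(F1)** $\max_SY(S)^+$ has a second moment bounded uniformly in $M$.
- **(F2)** For every $\delta>0$ there is $s_0>0$ such that, except with probability $e^{-\Omega(M)}$, every $S$ with $Y(S)\ge\delta$ has $|S|\ge s_0M$. Any $s_0<1/2$ with $h(s_0)<\delta/n_0$ works.

**Lemma 2 (Uniform Balancing).** *Fix $0<\delta<\psi_-$ and a sufficiently small $\eta$. Except with probability $e^{-\Omega(M)}$, every rich set $A$ has a nonempty subset $S$ with*

$$Y(S)\ge\Psi(A)-\delta,\qquad\|S-A\circ q(A)\|_\emptyset\le\delta.$$

*Proof:* See Appendix B. ∎

Call $(S_1,\dots,S_k)$ *separated* if every nonempty $S_t$ has $n_0$ users that occur in no later set. Given the past, each user scheduled in round $t$ independently receives no further energy through round $k$ with probability at least $(1-p_+)^k$. This gives a third fact:

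- **(F3)** Fix $k$ and $s_0>0$. Under any causal scheduler, the probability that $k$ consecutive scheduled sets are not separated, although every nonempty one has size at least $s_0M$, is $e^{-\Omega(M)}$.

**Lemma 3 (Counting Trajectories).** *Fix $k$ and $0<\delta<1$. Consider a finite indexed family of separated sequences with positive weights $\mathsf w$ of total at most $\mathsf W$, all determined by the cells and arrivals. With probability $1-O(e^{-M})$, every member satisfies*

$$(1-\delta)\sum_{t:S_t\ne\emptyset}Y(S_t)\le1+\frac1M\log\frac{\mathsf W}{\mathsf w}.$$

*Proof:* For one member, consider $\prod_{t:S_t\ne\emptyset}\|\xi(S_t)\|^{-(1-\delta)d}$. Integrate first over $n_0$ labels that occur in the first factor and in no later one. Their sum has bounded density, and $(1-\delta)d<d$. The conditional mean of that factor is therefore $O(1)$, uniformly in the other labels. Repeating this for the later factors shows that the product has mean $O(1)$.

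The weighted sum of these products thus has mean $O(\mathsf W)$. By Markov's inequality, it is at most $e^M\mathsf W$ with probability $1-O(e^{-M})$. Each summand is then at most $e^M\mathsf W$, which is the claim. ∎

## APPENDIX B: PROOF OF LEMMA 2

Fix a rich set $A$ and write $q=q(A)$. We bound its failure probability by $3\cdot8^{-M}$ for large $M$, uniformly in $A$. A union bound then proves the lemma.

Put $\gamma=\delta/20$ and $\gamma'=\gamma\kappa/8$, and require $\eta\le\gamma'$. Choose an integer $n\ge1/\gamma'$ such that

$$\log\left[\frac12\binom n{\lfloor xn\rfloor}\right]\ge n(h(x)-\gamma)\qquad(0\le x\le1).$$

From every $A\cap I_j$, place $\lfloor\gamma|A\cap I_j|\rfloor$ users in each of three disjoint reserves $B_2,B_3,B_4$. Divide the remaining users of that cell into blocks of size $n$, discarding fewer than $n$. Each reserve has more than $\gamma'M$ users. Trim $B_2$ to $\lceil\gamma'M\rceil$ users. None of these choices uses the exact labels.

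We reveal the labels gradually while updating a set $U$. Initially, $U$ is the closed ball about the origin of radius $\rho=e^{-M(\Psi(A)-\delta)/d}<1$. Every point of $U$ will remain within $\rho$ of a subset sum of the revealed labels.

**Step 1: Growing the volume.** For each block, replace $U$ by the union of the translates $U+\xi(T)$. Here $T$ ranges over the subsets of the block of size $\lfloor q_mn\rfloor$, where $q_m$ is the common value on the block. The volume never decreases.

For $T\ne T'$, condition on all labels except one in $T\setminus T'$. By (12), the expected overlap of the two translates is at most $C_\eta\operatorname{vol}(U)^{1+1/n_0}$.

Say that a block *fails* if it starts with $\operatorname{vol}(U)\le1/M$ and multiplies the volume by less than half the number of translates. By the Bonferroni and Markov inequalities, this has conditional probability at most $2^nC_\eta M^{-1/n_0}$. The probability of at least $\gamma M/n$ failures is therefore at most

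$$2^M\big(2^nC_\eta M^{-1/n_0}\big)^{\gamma M/n}\le8^{-M}.$$

Otherwise, all but $4\gamma M+O(1)$ users of $A$ lie in blocks that do not fail. If the volume stayed at most $1/M$, its final logarithm would be at least

$$-M(\Psi(A)-\delta)+M(\Psi(A)-5\gamma)-O(1)>0,$$

a contradiction. Thus $\operatorname{vol}(U)>1/M$ at the end of this step.

The blocks contain the same fraction of every $A\cap I_j$, up to $O(1)$ users. By (10), $U$ lies within distance $(\eta+1/n)M+O(1)\le2\gamma'M+O(1)$ of the origin.

**Step 2: Nearly filling a ball.** Fix a small $\theta>0$. Call $U$ *thick* if it covers, up to volume $\theta$, a ball of radius $d+1$ centered at a point of $U$. Put $g(x)=\operatorname{vol}((U+x)\setminus U)/\operatorname{vol}(U)$. We claim that some $\beta=\beta(\theta,d)>0$ satisfies

$$U\text{ not thick}\ \Longrightarrow\ \operatorname{vol}\{x:\|x\|\le1,\ g(x)\le\beta\}<\theta.\tag{13}$$

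Suppose the set $W$ on the right has volume at least $\theta$. By Plancherel's theorem, $g(x)=\int(1-\cos\langle\omega,x\rangle)\,d\nu(\omega)$ for a probability measure $\nu$. For $\omega\ne0$, integration along lines parallel to $\omega$ gives

$$\operatorname{vol}\{x:\|x\|\le1,\ 1-\cos\langle\omega,x\rangle\le s\min(1,\|\omega\|^2)\}\le C\sqrt s.$$

Choose $s$ with $C\sqrt s=\theta/2$. Averaging $g$ over $W$ yields $\int\min(1,\|\omega\|^2)\,d\nu\le2\beta/s$. Hence $g(x)\le2(d+1)^2\beta/s$ whenever $\|x\|\le d+1$.

Now $g(x)$ is the fraction of points $x_0\in U$ with $x_0+x\notin U$. Integrating over $\|x\|\le d+1$ gives a point $x_0\in U$ whose ball has uncovered volume at most $C\beta/s$. For small $\beta$, the set $U$ is thick, which proves (13).

For each $m\in B_2$, replace $U$ by $U\cup(U+\xi_m)$. This preserves thickness. While $U$ is not thick, (12) and (13) show that its volume grows by a factor of at least $1+\beta$, except with conditional probability $C_\eta\theta^{1/n_0}$. The volume lies between $1/M$ and $(CM)^d$, so only $O(\log M)$ such increases are possible. The probability that $U$ never becomes thick is thus at most

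$$2^M\big(C_\eta\theta^{1/n_0}\big)^{\gamma'M/2}\le8^{-M},$$

provided the constant $\theta$ is small enough. The center $x_0$ of the resulting ball has norm at most $3\gamma'M+O(1)$.

**Step 3: Moving the ball to the origin.** By (9), the convex set $\{\sum_{m\in B_3}t_m\xi_m:0\le t_m\le1\}$ has support function at least $\gamma(\kappa-\eta)M-O(1)\ge7\gamma'M-O(1)$ in every unit direction. It therefore contains $-x_0$.

An extreme point of the polytope of coefficient vectors representing $-x_0$ has at most $d$ fractional entries. Rounding them down gives $T\subseteq B_3$ with $\|x_0+\xi(T)\|\le d$. Replace $U$ by $U+\xi(T)$. It now covers the unit ball up to volume $\theta$.

**Step 4: Hitting the origin.** The labels in $B_4$ are independent of $U$. By (12), some $m\in B_4$ has $-\xi_m\in U$, except with probability $(C_\eta\theta^{1/n_0})^{\gamma'M}\le8^{-M}$.

Adding this user gives a nonempty $S\subseteq A$ with $\|\xi(S)\|\le\rho$. Since $S$ contains exactly $\lfloor q_mn\rfloor$ users from each block, $\|S-A\circ q\|_\emptyset\le1/n+3\gamma+o(1)\le\delta$. ∎

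## APPENDIX C: PROOF OF THEOREM 1

Take $b=0$, and let $X$ be any set determined by the population. Fix $0<\varepsilon<1/2$. Call round $t$ *typical* if $A_t$ is rich, $\|S_t-A_t\circ q(A_t)\|_X\le\varepsilon$, and, under (C), $|Y(S_t)-\Psi(A_t)|\le\varepsilon$. We first show that, for all sufficiently small $\eta$,

$$\mathbb P(\text{a stationary round is not typical})\le\varepsilon+o(1).\tag{14}$$

For rich $A$, let $Q(\cdot\mid A)$ select each $m\in A$ independently with probability $q_m(A)$. By (10),

$$Q(S\mid A)=\exp\big(\langle\lambda(A),\tilde\xi(S)\rangle-M\Psi(A)\big).\tag{15}$$

Let $Z$ be the indicator of $\|S-A\circ q(A)\|_X>\varepsilon$. By (8), $Q(Z=1\mid A)\le4^Je^{-2\varepsilon^2M}$.

**Step 1: Discrete labels.** Here $\tilde\xi_m=\xi_m$. By (10), the vector of expected cell counts under $Q$ lies in the kernel of a fixed rational matrix. The integer points of this kernel form a lattice of full rank in it, so one lies within $O(1)$ of that vector. In every cell, the expected numbers of selected and unselected users are both of order $M$. Stirling's formula therefore gives at least $e^{M\Psi(A)-O(\log M)}$ nonempty subsets with $\xi(S)=0$.

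The scheduler chooses uniformly among all nonempty subsets with $\xi(S)=0$. By (15), each has $Q$-probability $e^{-M\Psi(A)}$. Thus $Z=1$ has probability at most $M^{O(1)}e^{-2\varepsilon^2M}$, which proves (14). Taking $\varepsilon$ small also shows that $D(S_t)=0$ and $|S_t|=\Omega(M)$, except with exponentially small probability.

**Step 2: Continuous labels.** Put $\delta=\min(\varepsilon^3/20,\psi_-/4)$ and $k=\lceil6/\varepsilon^3\rceil$. Consider $k$ stationary rounds. By Lemma 2, (11), and the optimality of $S_t$, except with probability $e^{-\Omega(M)}$ all the $A_t$ are rich and

$$e_t\triangleq Y(S_t)-\Psi(A_t)+2\delta\ge0\qquad(1\le t\le k).$$

In particular, $Y(S_t)\ge\psi_-/2$ and $\|\xi(S_t)\|\le1$. By (F2) and (F3), the sets have linear size and are separated, again with an exponentially small exception.

Apply Lemma 3 to all tuples $(X,R_0,S_1,\dots,S_k)$ that obey (2) for the realized arrivals, are separated, and have rich active sets. Use the weights

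$$\mathsf w=\prod_{t=1}^kQ(S_t\mid A_t)\,e^{\varepsilon^2MZ_t}.$$

For large $M$, each factor sums to at most $2$ over $S_t$. Summing backward in time, and then over $X$ and $R_0$, allows $\mathsf W=2^k4^M$. Because every $X$ and $R_0$ is included, their actual values may depend on the exact labels.

Along the actual trajectory, $\|\tilde\xi(S_t)\|\le1+\eta M$. For small $\eta$ and large $M$, (15) then gives $-M^{-1}\log Q(S_t\mid A_t)\le\Psi(A_t)+\delta$. Since $\Psi\le\log2$, Lemma 3 yields, with probability $1-o(1)$,

$$\sum_{t=1}^k\big[(1-\delta)e_t+\varepsilon^2Z_t\big]\le3+4k\delta\le k\varepsilon^3.$$

Every summand is nonnegative. A round that is not typical has $Z_t=1$ or $e_t\ge\varepsilon$, so it contributes at least $\varepsilon^2$. There are therefore at most $\varepsilon k$ such rounds, and stationarity gives (14).

**Step 3: Individual rates.** Choose $X=\{m:f_m>\pi_m\}$. By (8) and (14), Lemma 1 applies to $\ell$ stationary rounds with probability at least $1-\ell\varepsilon-o(1)$. The sign of $f_m-\pi_m$ is constant on $X$ and on its complement, so Jensen's inequality gives

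$$\mathbb E\,\frac1M\sum_m|f_m-\pi_m|=\mathbb E\|f-\pi\|_X\le\mathbb E\|S_\ell-\pi\|_X\le\Delta+\ell\varepsilon+o(1).$$

With the same probability, $|S_\ell|/M$ is within $\Delta$ of $M^{-1}\sum_m\pi_m$ and, under (C), $|Y(S_\ell)-\psi_{\rm ent}|\le\Delta+\varepsilon$.

Choose $\ell$ large, then $\varepsilon$ small, then $\eta$ small, and let $M\to\infty$. The law of large numbers and (11) complete the proof. ∎

## APPENDIX D: PROOF OF THEOREM 2

**Step 1: The optimal offset.** The function $c$ in (5) is smooth and satisfies $c(x,p)>px^+$. By (3), the minimum defining $\psi_{\rm opt}$ is attained at some $\lambda^\circ$. Put

$$z^\circ=\langle\lambda^\circ,\xi\rangle,\qquad c=c(z^\circ,p),\qquad q^\circ=1-e^{-c}=e^{z^\circ-c/p},$$

and let $b^\circ=\log(q^\circ/(1-q^\circ))=z^\circ-c(1/p-1)$.

Implicit differentiation gives $\partial_xc(z^\circ,p)=1/(1/p+e^{-b^\circ})$. This is increasing in $z^\circ$, so $c$ is convex in its first argument. The optimality condition for $\lambda^\circ$ says precisely that $\lambda_{b^\circ}=0$.

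For any offset $b$, with $\pi,r,a,y$ as in (6), equation (7) gives

$$-\pi\log q^\circ-r\log(1-q^\circ)=\pi(c/p-z^\circ)+rc=c-\pi z^\circ.$$

Taking expectations and subtracting $\psi_b$, we obtain

$$\psi_{\rm opt}-\psi_b=\mathbb E\big[a\,\mathrm{KL}(\sigma(y)\,\|\,q^\circ)\big],\tag{16}$$

where KL is the binary relative entropy. In particular, $\psi_{b^\circ}=\psi_{\rm opt}$.

If $\psi_{\rm ent}=\psi_{\rm opt}$, then (16) with $b=0$ forces $\langle\lambda^*-\lambda^\circ,\xi\rangle=-c(1/p-1)<0$ almost surely. This contradicts (3), so $\psi_{\rm ent}<\psi_{\rm opt}$.

**Step 2: Achievability.** Use $b=b^\circ$ and a small $\varepsilon<\psi_-$. In each round, schedule a subset with the two properties in Lemma 2 for $\delta=\varepsilon$. Idle if $A_t$ is not rich or there is no such subset.

For every $t\ge\ell$, Lemma 1 applies with $X=\emptyset$ to the last $\ell$ rounds with probability $1-o(1)$, uniformly in $t$. On this event, $Y(S_t)\ge\psi_{\rm opt}-\Delta-\varepsilon$. The loss can be made arbitrarily small, so (11) gives $\liminf_M\sup\mathcal E\ge2\psi_{\rm opt}/d$.

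**Step 3: Converse.** Fix a causal scheduler and $0<\delta<1$. Simulate it, but idle whenever it would choose a set with $Y(S_t)<\delta$. Skipping transmissions can only leave more batteries charged, so the new scheduler is feasible and causal. Its exponent is smaller by at most $2\delta/d+o(1)$, and it always has $\|\xi(S_t)\|\le1$.

Take any $k$ consecutive rounds of the new scheduler, renumbered $1,\dots,k$. By (F2), (F3), and (8), with probability $1-o(1)$ the scheduled sets are separated and $\|N_t\|_\emptyset\le\eta$ for all $t$.

Put $c_m=c(\langle\lambda^\circ,\tilde\xi_m\rangle,p_m)$. Give each feasible separated tuple $(R_0,S_1,\dots,S_k)$ the weight

$$\mathsf w=\prod_{t=1}^k\ \prod_{m\in S_t}(1-e^{-c_m})\prod_{m\in R_t}e^{-c_m}.$$

The weights sum to at most one for each $R_0$, so we may take $\mathsf W=2^M$. By (5),

$$-\log\mathsf w=\sum_{t=1}^k\Big[\sum_mc_m\Big(\frac{S_{t,m}}{p_m}+R_{t,m}\Big)-\langle\lambda^\circ,\tilde\xi(S_t)\rangle\Big].$$

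The battery equation (2) gives

$$\frac{S_{t,m}}{p_m}+R_{t,m}=1+\frac{1-p_m}{p_m}(R_{t-1,m}-R_{t,m})+\frac{N_{t,m}}{p_m}.$$

The middle term telescopes over $t$. The coefficients $c_m/p_m$ are bounded and constant on cells, and $M^{-1}\sum_mc_m\le\psi_{\rm opt}+C\eta$. Along the actual trajectory, $\|\tilde\xi(S_t)\|\le1+\eta M$. For large $M$, it follows that $-M^{-1}\log\mathsf w\le k(\psi_{\rm opt}+C\eta)+C$.

Lemma 3 now gives

$$\frac{1-\delta}k\sum_{t:S_t\ne\emptyset}Y(S_t)\le\psi_{\rm opt}+C\eta+\frac Ck$$

with probability $1-o(1)$, uniformly over schedulers and windows. By (F1) and the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to the expectation.

Average over consecutive windows and apply (11). Letting $M\to\infty$, and then $k\to\infty$ and $\eta,\delta\to0$, gives $\limsup_M\sup\mathcal E\le2\psi_{\rm opt}/d$. ∎
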